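# A Short Proof of the Progress Bounds for the Breeder Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

**One-Variable Mutation above the Precision Limit**

## Abstract

The mutation theory of the **Breeder Genetic Algorithm (BGA)** rests on one estimate: on a spherically symmetric unimodal function of $n$ variables, the normalized expected progress lies between $1/(32n)$ and $1/(16n)$. In this paper the estimate is derived from two geometric sums. One uniformly chosen variable is mutated, and the distance to the optimum is at most the mutation range. The lower bound also needs a distance of at least $\sqrt{7n}$ times the smallest step. The original statement omits such a condition and is false without one. For $n\ge 17$ the condition is shown to be nearly optimal. If the variables are selected independently with probability $1/n$, the estimate holds with the lower bound divided by $e$.

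## 1 Introduction

In (Mühlenbein & Schlierkamp-Voosen, 1993), cited below as MSV, a mutation scheme with the fixed step lengths $A, A/2,\ldots,2^{-15}A$ was analyzed. The central result is Theorem 4 of that paper. It asserts that the expected progress $E$ at distance $r\le A$ from the optimum satisfies

$$\frac{1}{32n}\le\frac{E}{r}\le\frac{1}{16n}. \tag{1}$$

Thus a scheme without adaptation attains the same order of progress as optimally tuned normal mutation.

The argument of MSV has two stages. The progress is first computed in one dimension, for the sixteen distances $r=2^{-k}A$. A general point is then rotated onto a coordinate axis. This argument is brief, but the second stage is not valid. Mutation acts along the axes, so a rotation changes the expected progress even for a symmetric fitness function. We know of no complete earlier proof of (1).

This leaves two questions.

- Is there a short proof which applies directly to a general point?
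- How close to the optimum does (1) remain true?

Our proof needs neither a change of coordinates nor a separate theorem for one dimension. It bounds the progress of a single step from both sides and adds over the steps. For mutation of one variable this gives the upper bound for $0<r\le A$, and the lower bound for $\sqrt{7n}\,2^{-15}A\le r\le A$. The constants are those of MSV. The lower bound cannot be proved for all $r\le A$, because it fails near the optimum. MSV mention the finite precision of the scheme, but do not make it a hypothesis.

Several related schemes have been analyzed rigorously. Steps chosen uniformly among the powers of two appear for a one-dimensional integer problem in (Dietzfelbinger, Rowe, Wegener & Woelfel, 2008). The closest work in $n$ dimensions is (Doerr, Doerr & Kötzing, 2016), where integer variables receive harmonically distributed steps and distance is measured in the 1-norm. Isotropic mutation with radii in geometric progression is studied in (Golovin et al., 2019). These results do not give the constants in (1). Adding up the gains of the single variables is the usual approach to random coordinate descent (Nesterov, 2012). The dependence of the BGA on the coordinate system was pointed out in (Salomon, 1996) for rotated test functions.

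Section 2 defines the scheme. Section 3 contains the entire proof of (1). The hypotheses are examined in section 4, and the number of iterations is bounded in section 5.

## 2 A formal description of the mutation scheme

The function to be minimized is a strictly increasing function of the euclidean norm $\|x\|$ on $\mathbb R^n$. Let $A$ be the *mutation range* and $h=2^{-15}A$ the *smallest step*. As in equation (14) of MSV, a *step* is drawn uniformly from the 32 numbers

$$\pm h,\ \pm 2h,\ \pm 4h,\ \ldots,\ \pm 2^{15}h .$$

*One-variable mutation* adds a step to one uniformly chosen variable of $x$. Each of the $32n$ possible offspring $y$ therefore has the same probability. Unsuccessful mutations count as zero, so the *expected progress* is

$$E(x)=\mathbb E\,\big(\|x\|-\|y\|\big)_+ ,\qquad u_+=\max(u,0).$$

MSV select each variable with probability $1/n$ and then compute as if exactly one had been selected. We take this as the setting of (1). Other selection rules are covered in section 4.

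In all proofs we use $h$ as the unit of length. The step lengths are then $1,2,4,\ldots,A$.

## 3 The expected progress in n dimensions

**Theorem 1** *Let $r=\|x\|>0$ and $|x_i|\le A$ for all $i$, which is the case if $r\le A$. Then one-variable mutation satisfies*

$$\frac76\left(1-\frac{nh^2}{r^2}\right)\frac1{32n}\ \le\ \frac{E(x)}{r}\ \le\ \frac1{16n}. \tag{2}$$

*In particular, (1) holds if $r\ge\sqrt{7n}\,h$.*

**Proof:** A successful mutation lowers some $a=|x_i|$ to $b=|y_i|<a$. Only one variable shrinks by the factor $b/a$, so the new distance $\rho$ lies between $br/a$ and $r$. From $r-\rho=(a^2-b^2)/(r+\rho)$ we obtain

$$\frac{a^2-b^2}{2r}\ \le\ r-\rho\ \le\ \frac{a(a-b)}{r}. \tag{3}$$

We add over the successful steps of this variable. They point towards 0 and have length $s<2a$. For $a>1/2$ their lengths are $1,2,4,\ldots,t$, where $t/2<a\le t$. The longest step gives $a-b=2a-t$, and each of the others gives $a-b=s$. Hence

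$$\sum (a-b)=(t-1)+(2a-t)=2a-1\le 2a, \tag{4}$$

$$\sum (a^2-b^2)=\sum(2as-s^2)=2a(2t-1)-\frac{4t^2-1}{3}\ \ge\ \frac73(a^2-1). \tag{5}$$

To check the last inequality, fix $t$. The difference of its two sides is concave in $a$. At both endpoints $a=t/2$ and $a=t$ it equals $(a-2)(a-4)/3$. This is nonnegative, since no power of two lies strictly between 2 and 4.

For $a\le1/2$ the sums are empty, and the final bounds in (4) and (5) still hold. Adding (3) over all variables and using $\sum_i x_i^2=r^2$ gives

$$\frac{7(r^2-n)}{6r}\ \le\ 32n\,E(x)\ \le\ 2r .$$

This is (2). ∎

**Remark:** On a coordinate axis we have $r-\rho=a-b$. Then (4) gives the exact value

$$E(r,0,\ldots,0)=\frac{2r-h}{32n},\qquad h\le r\le A. \tag{6}$$

On the axes, (1) therefore holds down to $r=h$. This includes every point for which the argument of MSV is valid. For $n=1$ it proves their Theorem 3 on the whole interval $[h,A]$. At $r=A$ the upper bound is attained up to the factor $1-2^{-16}$.

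## 4 The limits of the estimate

The proof of (1) is complete. We now show why the rotation had to be avoided and why the hypotheses are needed.

**Rotation**

Let $n=4$ and $r=A$. At the point $(A,0,0,0)$, equation (6) gives $32nE/r=2-2^{-15}$.

At the point $(A/2,A/2,A/2,A/2)$ we have $a=t$ for each variable. The sum in (5) is then $(2a-1)(4a-1)/3<8a^2/3$. Every offspring has $\rho\ge\sqrt3\,r/2$, and so

$$\frac{32nE}{r}<\frac{8/3}{1+\sqrt3/2}<1.43 .$$

The expected progress is therefore not a function of the distance alone.

**Points close to the optimum**

If $|x_i|\le h/2$ for all $i$, no step improves any variable and $E(x)=0$. So for every $n$, the lower bound in (1) fails at some point of each distance $0<r\le\sqrt n\,h/2$. For larger $n$ the failures extend almost to the threshold of theorem 1.

**Theorem 2** *Let $n\ge17$ and $\sqrt{7n}\,h\le A$. For one-variable mutation there is a point $x$ with*

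$$(7n-60)h^2\le r^2<7nh^2\qquad\text{and}\qquad \frac{E(x)}{r}<\frac1{32n}.$$

**Proof:** Give $m$ variables the value 4 and the others the value 2, so that $r^2=4n+12m$. Take the largest integer $m\ge0$ with $4n+12m<7n-48$. It exists because $n\ge17$, and it is less than $n$. Maximality gives $r^2\ge7n-60$.

The successful steps give $a^2-b^2=3,4$ for $a=2$, and $a^2-b^2=7,12,16$ for $a=4$. The total over all variables is $7n+28m=7(r^2-n)/3$. For each of these steps,

$$r(r+\rho)\ge r^2+\rho^2\ge2r^2-16 .$$

Therefore

$$\frac{32nE(x)}{r}=\sum\frac{a^2-b^2}{r(r+\rho)}\le\frac{7(r^2-n)}{6r^2-48}<1 .$$

The last inequality is equivalent to $r^2<7n-48$. ∎

**Remark:** The ball excluded in theorem 1 is small. For $n=1000$ its radius is less than $0.0026A$.

**Mutation of several variables**

Now let a random set $S$ of variables be selected. Each selected variable receives its own independent step.

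**Theorem 3** *Suppose that $P(S=\{i\})\ge p$ and $P(i\in S)\le q$ for all $i$. If $r\ge\sqrt{7n}\,h$ and $|x_i|\le A$ for all $i$, then*

$$\frac p{32}\le\frac{E(x)}r\le\frac q{16}. \tag{7}$$

**Proof:** Each of the $32n$ offspring which differ from $x$ in one variable has probability at least $p/32$. By theorem 1 their progress values add up to at least $r$. This gives the lower bound.

For any offspring, the Cauchy–Schwarz inequality gives $r\|y\|\ge\sum_i|x_i||y_i|$. Hence

$$(r-\|y\|)_+\le\frac1r\sum_i|x_i|\,\big(|x_i|-|y_i|\big)_+ .$$

By (4) the mean of $(|x_i|-|y_i|)_+$ is at most $q|x_i|/16$. This gives the upper bound. ∎

For independent selection with probability $1/n$ we may take $q=1/n$ and $p=1/(en)$, since $(1-1/n)^{n-1}\ge1/e$. Under the hypotheses of theorem 3 we obtain

$$\frac1{32en}\le\frac{E(x)}r\le\frac1{16n}.$$

**Remark:** With independent selection the lower bound $1/(32n)$ is false, even above the precision limit. Take $n=15$ and $x=(16h,0,\ldots,0)$. A success requires that none of the last 14 variables receives one of the 12 step lengths of size at least $16h$. This event is independent of $y_1$ and has probability

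$$\left(1-\frac1{15}\cdot\frac{12}{16}\right)^{14}=0.95^{14}<\frac12 .$$

The progress is at most $(|x_1|-|y_1|)_+$, whose mean is less than $r/(16n)$ by (4). Thus $E(x)/r<1/(32n)$.

## 5 The number of iterations

MSV pass from the expected progress to the number of iterations by an approximation which they describe as not rigorous. An upper bound of the predicted form follows from section 3 by the multiplicative drift argument (Doerr, Johannsen & Winzen, 2012), (Doerr & Goldberg, 2013). We include the argument for completeness.

Consider a single individual under one-variable mutation. The offspring replaces the parent unless it is worse.

**Theorem 4** *Let the initial point have norm $r_0$ and satisfy $|x_i|\le A$ for all $i$.*

*(a) For $\sqrt{7n}\,h\le\epsilon<r_0$, the number $IT$ of iterations until $\|x\|\le\epsilon$ satisfies*

$$\mathbb E\,IT\le32n\left(1+\ln\frac{r_0}{\epsilon}\right)+1 .$$

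*(b) The number $IT$ of iterations until $|x_i|\le h$ for all $i$ satisfies*

$$\mathbb E\,IT\le32n\big(1+\ln(2^{15}n)\big)+1 .$$

*If initially $|x_i|>h$ for all $i$, then in (b) also $\mathbb E\,IT\ge n\ln n$.*

**Proof:** No $|x_i|$ ever increases. In case (a) let $Z=\|x\|$ while $\|x\|>\epsilon$, and $Z=0$ afterwards. In case (b) let $Z$ be the sum of those $|x_i|$ which exceed $h$.

Given the current point, one iteration lowers $Z$ by at least $Z/(32n)$ in expectation. In case (a) this is theorem 1. In case (b) it follows from (4), since $2a-1\ge a$ for $a>1$.

Until the goal is reached, $Z$ exceeds $\epsilon$ or $h$, respectively. Markov's inequality therefore gives

$$P(IT>k)\le M\left(1-\frac1{32n}\right)^k ,$$

with $M=r_0/\epsilon$ in case (a) and $M=2^{15}n$ in case (b). In the sum $\mathbb E\,IT=\sum_{k\ge0}P(IT>k)$ we bound each of the first $\lceil32n\ln M\rceil$ terms by 1. The remaining terms add up to at most $32n$. This proves both upper bounds.

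If all variables start outside $[-h,h]$, each has to be selected at least once. On average this takes $n(1+1/2+\cdots+1/n)\ge n\ln n$ iterations. ∎

## 6 Conclusion

For one-variable mutation and $\sqrt{7n}\,h\le r\le A$, the progress bounds of MSV hold with their original constants. Inequality (3) reduces them to two geometric sums. The same sums locate the precision limit, extend the estimate to mutation of several variables, and bound the number of iterations.

All results concern mutation alone, on spherically symmetric unimodal functions. The $n\ln n$ scaling which MSV observed with recombination on multimodal functions is not proved here.
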